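# The General Iterative Method for Nonexpansive Mappings Can Do without the AKTT-Condition or without a Weakly Continuous Duality Mapping, but Not without Both

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the general iterative method of Kamraksa and Wangkeeree in 2-uniformly smooth Banach spaces. We assume that the mapping $Q$ encoding the system of variational inclusions is nonexpansive, and that its fixed point set is nonempty and fixed by every member of a sequence $\{S_n\}$ of nonexpansive mappings. Their theorem requires strict convexity, a weakly sequentially continuous duality mapping, and the AKTT-condition. We prove that a selection of these hypotheses guarantees strong convergence if and only if it contains strict convexity and at least one of the other two. The main example is a locally uniformly convex renorming of $\ell_2$ in which the iterates do not converge to the solution even weakly, although $\|S_{n+1}-S_n\|$ obeys any prescribed nonsummable bound. On the positive side, the AKTT-condition can be replaced by pointwise relative compactness.

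## 1. Introduction

Let $E$ be a real Banach space. It is *strictly convex* if its unit sphere contains no segment. It is *locally uniformly convex* if $2\|x\|^2+2\|x_n\|^2-\|x+x_n\|^2\to0$ forces $x_n\to x$; this property lies between strict and uniform convexity. The space satisfies *Opial's condition* if $\liminf\|h_n\|<\liminf\|h_n+x\|$ whenever $h_n\rightharpoonup0$ and $x\ne0$.

Throughout, $E$ is *2-uniformly smooth*: for some constant $K$,
$$\|x+y\|^2+\|x-y\|^2\le2\|x\|^2+2K^2\|y\|^2,\qquad x,y\in E.\tag{1.1}$$
Then $E$ is reflexive and its normalized duality mapping $J$ is single-valued. We write $F(T)$ for the fixed point set of $T$.

Given $\Psi_i:E\to E$, $m$-accretive operators $M_i$ and numbers $\rho_i>0$, consider the system
$$0\in x-y+\rho_1(\Psi_1y+M_1x),\qquad 0\in y-x+\rho_2(\Psi_2x+M_2y).\tag{1.2}$$
Qin et al. [2] identified the first components of its solutions with the fixed points of
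$$Q=(I+\rho_1M_1)^{-1}(I-\rho_1\Psi_1)(I+\rho_2M_2)^{-1}(I-\rho_2\Psi_2).\tag{1.3}$$
They approximated solutions in uniformly convex spaces for inverse-strongly accretive $\Psi_i$, with step sizes that make $Q$ nonexpansive.

Kamraksa and Wangkeeree [1] combined $Q$ with a sequence of nonexpansive mappings $S_n:E\to E$ in the scheme
$$x_{n+1}=\alpha_n\gamma f(x_n)+\beta_nx_n+\big((1-\beta_n)I-\alpha_nA\big)\big[\mu S_nx_n+(1-\mu)Qx_n\big].\tag{1.4}$$
Here $\mu\in(0,1)$, $f$ is a $\kappa$-contraction, $A$ is a strongly positive bounded linear operator with coefficient $\bar\gamma$, and $0<\gamma<\bar\gamma/\kappa$. The parameters $\alpha_n,\beta_n\in(0,1)$ satisfy

- (C1) $0<\liminf\beta_n\le\limsup\beta_n<1$;
- (C2) $\alpha_n\to0$ and $\sum\alpha_n=\infty$.

We keep these assumptions throughout and put $\Omega=F(Q)\cap\bigcap_nF(S_n)$. Three further hypotheses appear in [1]:

- (SC) $E$ is strictly convex;
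- (WC) $J$ is weakly sequentially continuous;
- (AKTT) $\sum_n\sup_{z\in B}\|S_{n+1}z-S_nz\|<\infty$ for every bounded $B\subset E$.

**Theorem KW** (see [1, Theorem 3.7]). *Assume (SC), (WC) and (AKTT). Let $\Psi_i$ be $L_i$-Lipschitzian and relaxed $(c_i,d_i)$-cocoercive, with $0<\rho_i<(d_i-c_iL_i^2)/(K^2L_i^2)$. Suppose that $\Omega\neq\emptyset$ and that the pointwise limit $S$ of $\{S_n\}$ satisfies $F(S)=\bigcap_nF(S_n)$. Then $\{x_n\}$ converges strongly to the point $\tilde x\in\Omega$ with*
$$\langle\gamma f(\tilde x)-A\tilde x,\,J(z-\tilde x)\rangle\le0,\qquad z\in\Omega.\tag{1.5}$$

In this range of step sizes $Q$ is in fact a strict contraction (compare Saeidi [3]), and none of the three hypotheses is needed; see Remark 3.10. However, the proof in [1] uses only that $Q$ is nonexpansive. This is also the situation in [2], which [1] sets out to extend. **We therefore assume only that $Q$ is nonexpansive.** Without (AKTT) the limit $S$ need not exist, so we mostly work under the condition
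$$\emptyset\ne F(Q)\subset F(S_n)\quad\text{for all }n.\tag{1.6}$$
It holds automatically in Theorem KW, where $F(Q)$ is a singleton.

The AKTT-condition is due to Aoyama et al. [4]. Convergence theorems under such conditions without (WC) are known [4, 5]; for a single mapping see Suzuki [6]. Results that allow the mappings to vary freely have been obtained in Hilbert spaces, for example by Cegielski et al. [7] and Sulaver [8], and for strongly nonexpansive sequences in Banach spaces by Aoyama and Toyoda [9]. They rest on the fact that a step which nearly preserves the distance to a solution must be short. For averaged mappings this follows from uniform convexity, but not from (SC).

In this paper we determine which of the three hypotheses are needed under (1.6). We first show that, given (SC), either (WC) or relative compactness of the sets $\{S_nx:n\ge1\}$ suffices (Theorem 3.3). We then construct a space showing that (WC) and (AKTT) cannot both be removed, and that no nonsummable bound on the variation of $\{S_n\}$ can take their place (Theorem 3.7). A variant shows that (SC) cannot be removed (Example 3.8).

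## 2. Preliminaries

We use freely the inequality $\|x+y\|^2\le\|x\|^2+2\langle y,J(x+y)\rangle$. The first lemma is a standard consequence of (1.1); compare Xu [10].

**Lemma 2.1.** *The mapping $J$ is Lipschitzian, and*
$$\|Jx-Jy\|^2\le2K^2\big(\|y\|^2-2\langle y,Jx\rangle+\|x\|^2\big).\tag{2.1}$$
*If $u=\sum\lambda_iu_i$ is a finite convex combination and $\|u_i\|\le r$, then*
$$\sum\lambda_i\|Ju_i-Ju\|^2\le2K^2(r^2-\|u\|^2).\tag{2.2}$$

*Proof.* Convexity and (1.1) give, for every $h$,
$$2\langle y+h,Jx\rangle-\|x\|^2\le\|y+h\|^2\le\|y\|^2+2\langle h,Jy\rangle+2K^2\|h\|^2.$$
Optimizing over $h$ yields (2.1). Adding (2.1) to the same inequality with $x,y$ interchanged gives $\|Jx-Jy\|\le2K^2\|x-y\|$. Averaging (2.1) with $x=u$, $y=u_i$ gives (2.2). ∎

**Lemma 2.2** (Reich [11]). *Let $T$ be a nonexpansive self-mapping of a uniformly smooth space, with $F(T)\neq\emptyset$. For each $v$, the solution of $z_t=tv+(1-t)Tz_t$ converges strongly as $t\downarrow0$ to a point $Rv\in F(T)$. The mapping $R$ is a nonexpansive retraction, and $\langle v-Rv,J(z-Rv)\rangle\le0$ for $z\in F(T)$.*

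In particular, if $T0=0$, then
$$\|Rv\|^2\le\langle v,JRv\rangle.\tag{2.3}$$

**Lemma 2.3** (Bruck [12]). *Assume (SC). If nonexpansive mappings $T_k$ have a common fixed point, $\lambda_k>0$ and $\sum\lambda_k=1$, then $F(\sum\lambda_kT_k)=\bigcap F(T_k)$.*

**Lemma 2.4** (see [1, Lemma 2.12]). *For $0<\rho\le\|A\|^{-1}$ one has $\|I-\rho A\|\le1-\rho\bar\gamma$.*

This is the only property of $A$ that we use. The next characterization is also well known; compare [13].

**Lemma 2.5.** *Condition (WC) holds if and only if*
$$\|x+h_n\|^2-\|h_n\|^2\to\|x\|^2\quad\text{for all }x\in E\text{ and all }h_n\rightharpoonup0.\tag{2.4}$$

*Proof.* The left side equals $2\int_0^1\langle x,J(h_n+\lambda x)\rangle\,d\lambda$, so (WC) implies (2.4). Conversely, convexity and (2.4) give
$$\limsup_n2\langle y,J(x+h_n)\rangle\le\lambda^{-1}\big(\|x+\lambda y\|^2-\|x\|^2\big),\qquad\lambda>0.$$
Let $\lambda\downarrow0$ and apply the result to $\pm y$. ∎

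## 3. Main Results

Put
$$G_n=\mu S_n+(1-\mu)Q,\qquad U_n=\beta_nI+(1-\beta_n)G_n,\qquad\theta=\bar\gamma-\gamma\kappa>0.$$
Then (1.4) reads
$$x_{n+1}=U_nx_n+\alpha_n\big(\gamma f(x_n)-AG_nx_n\big).\tag{3.1}$$
Moving the origin to $p\in\Omega$ preserves this form, with $f$ replaced by $f(p+\cdot)-Ap/\gamma$.

Suppose that $0\in\Omega$ and write $v=\gamma f(0)$. By Lemma 2.4, $\|x_{n+1}-\alpha_nv\|\le(1-\theta\alpha_n)\|x_n\|$ for large $n$. Hence $\{x_n\}$ is bounded, $x_{n+1}-U_nx_n\to0$, and for large $n$
$$\|x_{n+1}\|^2\le(1-\theta\alpha_n)\|x_n\|^2+2\alpha_n\langle v,Jx_{n+1}\rangle.\tag{3.2}$$

We need two substitutes for the usual demiclosedness argument. The first measures the residual in the dual space.

**Lemma 3.1.** *Assume (SC) and (WC). If $T$ is nonexpansive, $y_j\rightharpoonup y$ and $JTy_j-Jy_j\to0$, then $Ty=y$.*

*Proof.* By (WC), every weak subsequential limit $y'$ of $\{Ty_j\}$ has $Jy'=Jy$. Since (SC) makes $J$ injective, $Ty_j\rightharpoonup y$. Also $\|Ty_j\|-\|y_j\|\to0$, so (2.4) gives $\|Ty_j-y\|^2=\|y_j-y\|^2+o(1)$. Using (2.4) again,
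$$\|y_j-y\|^2\ge\|Ty_j-Ty\|^2=\|y_j-y\|^2+\|y-Ty\|^2+o(1).\qquad∎$$

The second treats the whole sequence $\{U_n\}$ as one nonexpansive mapping of a larger space. The use of Banach limits for Halpern-type iterations goes back to Shioji and Takahashi [14]. Consider the condition

- (RC) $\{S_nx:n\ge1\}$ is relatively compact for each $x$, and $x\in\Omega$ whenever $Qx=x$ and $\liminf\|S_nx-x\|=0$.

**Lemma 3.2.** *Assume (SC), (RC) and $0\in\Omega$. If $\langle v,Jz\rangle\le0$ for all $z\in\Omega$, then $\operatorname{LIM}\langle v,Jx_n\rangle\le0$ for every Banach limit $\operatorname{LIM}$.*

*Proof.* For $t\in(0,1)$ define
$$y_1^t=0,\qquad y_{n+1}^t=tv+(1-t)U_ny_n^t.$$
Then $\|y_n^t\|\le\|v\|$. By (RC) and nonexpansiveness, $\bigcup_nU_n(C)$ is totally bounded for every compact $C$. Thus
$$(y_n)\mapsto\big(0,\ tv+(1-t)U_1y_1,\ tv+(1-t)U_2y_2,\dots\big)$$
is a contraction of the Banach space of sequences with relatively compact range, under the supremum norm. Its fixed point is $(y_n^t)$, which therefore has relatively compact range.

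Let $\Sigma$ be the compact space of free ultrafilters on $\mathbb N$. The shift induces a homeomorphism $\omega\mapsto\omega+1$ of $\Sigma$. There is a shift-invariant Radon probability measure $\pi$ with $\operatorname{LIM}c_n=\int\lim_\omega c_n\,d\pi(\omega)$ for all bounded real sequences $\{c_n\}$.

The norm limits $S_\omega x=\lim_\omega S_nx$ and $U_\omega x=\lim_\omega U_nx$ exist. They are continuous in $\omega$ and nonexpansive in $x$. Consequently
$$(\mathbf T\mathbf y)(\omega+1)=U_\omega(\mathbf y(\omega))$$
defines a nonexpansive self-mapping of the Bochner space $L^2(\pi;E)$, with $\mathbf T0=0$. Integrating (1.1) shows that this space is 2-uniformly smooth, and its duality mapping acts pointwise.

The function $\mathbf y_t(\omega)=\lim_\omega y_n^t$ satisfies $\mathbf y_t=tv+(1-t)\mathbf T\mathbf y_t$. By Lemma 2.2, $\mathbf y_t\to\mathbf y\in F(\mathbf T)$ as $t\downarrow0$. Invariance of $\pi$ and the inequality $\|U_\omega x\|\le\|x\|$ imply
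$$\|U_\omega\mathbf y(\omega)\|=\|\mathbf y(\omega)\|\quad\text{almost everywhere}.$$
By (C1), $U_\omega$ is a convex combination of $I,S_\omega,Q$ with positive weights. So (SC) gives $\mathbf y(\omega)=S_\omega\mathbf y(\omega)=Q\mathbf y(\omega)$, and (RC) gives $\mathbf y(\omega)\in\Omega$, almost everywhere. By (2.3),
$$\int\|\mathbf y\|^2d\pi\le\int\langle v,J\mathbf y\rangle\,d\pi\le0.$$
Hence $\operatorname{LIM}\|y_n^t\|\to0$ as $t\downarrow0$.

Finally, $y_{n+1}^t=U_ny_n^t+\frac t{1-t}(v-y_{n+1}^t)$, so
$$\|x_{n+1}-y_{n+1}^t\|^2\le\|x_n-y_n^t\|^2-\frac{2t}{1-t}\langle v-y_{n+1}^t,J(x_{n+1}-y_{n+1}^t)\rangle+o(1).$$
It follows that $\operatorname{LIM}\langle v-y_n^t,J(x_n-y_n^t)\rangle\le0$. Since $J$ is Lipschitzian, $\operatorname{LIM}\langle v,Jx_n\rangle\le C\operatorname{LIM}\|y_n^t\|$ with $C$ independent of $t$. Let $t\downarrow0$. ∎

**Theorem 3.3.** *Let $E$ be strictly convex and 2-uniformly smooth, let $Q$ and all $S_n$ be nonexpansive, and let $\Omega\ne\emptyset$. Then (1.4) converges strongly to the unique solution $\tilde x\in\Omega$ of (1.5) in each of the following cases:*

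- *(a) (1.6) and (WC) hold;*
- *(b) (1.6) holds and $E$ is uniformly convex;*
- *(c) (RC) holds.*

Case (b) is essentially known [9] and is included for comparison. The choice of a subsequence below is in the spirit of Maingé [15].

*Proof.* Lemmas 2.2 and 2.3 provide a retraction $R$ onto $\Omega$. For $\rho=\|A\|^{-1}$, the mapping $R(I-\rho(A-\gamma f))$ is a contraction, and its fixed point $\tilde x$ solves (1.5). The solution is unique because $A-\gamma f$ is strongly accretive. Move the origin to $\tilde x$, so that $\langle v,Jz\rangle\le0$ on $\Omega$.

Put $a_n=\|x_n\|^2$, suppose that $a=\limsup a_n>0$, and let $\epsilon=\theta a/4$. For each $\delta\in(0,a/2)$, infinitely many $n$ satisfy both $a_n\ge a-\delta$ and $\langle v,Jx_n\rangle\ge\epsilon$. Otherwise (3.2) would give
$$(a_{n+1}-a+\delta)_+\le(1-\theta\alpha_n)(a_n-a+\delta)_+$$
for all large $n$, and hence $\limsup a_n\le a-\delta$. We may therefore choose $n_j\to\infty$ with
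$$a_{n_j}\to a,\qquad\langle v,Jx_{n_j}\rangle\ge\epsilon.$$

Since $a_{n+1}\le a_n+o(1)$, we have $a_{n_j-i}\to a$ for each fixed $i\ge0$. Thus $\|x_n\|^2-\|U_nx_n\|^2\to0$ along $n=n_j-i$, for each $i\ge1$. Apply (2.2) to $U_nx_n$ as a convex combination of $x_n,S_nx_n,Qx_n$. Along these indices we obtain $Jx_{n+1}-Jx_n\to0$ and $JQx_n-Jx_n\to0$. With $y_j=x_{n_j-1}$, this gives
$$JQy_j-Jy_j\to0,\qquad\liminf_j\langle v,Jx_{n_j-i}\rangle\ge\epsilon\quad(i\ge0).\tag{3.3}$$

(a) Pass to a subsequence with $y_j\rightharpoonup y$. By Lemma 3.1, $y\in F(Q)=\Omega$. Then $\langle v,Jy_j\rangle\to\langle v,Jy\rangle\le0$, contradicting (3.3).

(b) Now $J^{-1}$ is uniformly continuous on bounded sets, so $y_j-Qy_j\to0$. Let $z_t=tv+(1-t)Qz_t$. By (2.3), $z_t\to0$. Since $I-Q$ is accretive,
$$\langle v-z_t,J(y_j-z_t)\rangle\le\frac{1-t}t\langle y_j-Qy_j,J(y_j-z_t)\rangle.$$
Letting $j\to\infty$ and then $t\downarrow0$ contradicts (3.3).

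(c) By (3.3), there are arbitrarily long intervals of integers on which $\langle v,Jx_n\rangle\ge\epsilon/2$. An ultralimit of the averages over such intervals, with lengths tending to infinity, is a Banach limit. This contradicts Lemma 3.2. ∎

The same proof removes the summability condition on the weights in [1, Theorem 3.10].

**Corollary 3.4.** *Assume (SC). Let $Q,T_1,T_2,\dots$ be nonexpansive with a common fixed point. Let $S_n=\sum_{k\le n}\beta_n^kT_k$ be convex combinations with $\liminf_n\beta_n^k>0$ for each $k$. If (WC) holds, or if $\sup_n\sum_{k>l}\beta_n^k\to0$ as $l\to\infty$, then $x_n\to\tilde x$.*

*Proof.* By Lemma 2.3, $\Omega=F(Q)\cap\bigcap_kF(T_k)$. In the preceding proof, (2.2) also gives $JT_ky_j-Jy_j\to0$ for each $k$. So under (WC), Lemma 3.1 again places $y$ in $\Omega$. Under the other assumption, the rows $(\beta_n^k)_k$ are relatively compact in $\ell_1$, and all their cluster points have positive entries. Lemma 2.3 then yields (RC). ∎

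We turn to the examples. The next lemma isolates the obstruction to convergence.

**Lemma 3.5.** *Let $0\in\Omega$. Suppose that there are integers $p_j<q_j$ with $p_j\to\infty$, and a bounded sequence $\{z_j\}$, such that*
$$\sum_{p_j\le n<q_j}\alpha_n\ge1,\qquad\sum_{p_j\le n<q_j}\|G_nz_j-z_j\|\to0,\qquad\langle f(0),Jz_j\rangle\to c>0.$$
*Then $\{x_n\}$ does not converge strongly to $0$.*

*Proof.* Suppose that $x_n\to0$. Then $\gamma f(x_n)-AG_nx_n\to\gamma f(0)$. Since $J$ is odd and Lipschitzian, (3.1) gives, for large $j$ and $p_j\le n<q_j$,
$$\|x_{n+1}-z_j\|^2\le\|x_n-z_j\|^2+C\|G_nz_j-z_j\|-\gamma c\,\alpha_n,$$
with $C$ independent of $n$ and $j$. Summing yields $\|x_{q_j}-z_j\|^2-\|x_{p_j}-z_j\|^2\le-\gamma c+o(1)$. But the left side tends to $0$. ∎

To produce such points $z_j$, we build a norm whose sphere has a flat face containing infinitely many chains of vertices, each chain tending to the center of the face. The mapping $Q$ will push points along these chains, and $S_n$ will send them back to the start of one chain.

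Let $H$ be a Hilbert space with norm $|\cdot|$ and orthonormal basis $\{e_{k,i}:k\ge1,\ i\ge0\}$. Let $P_k$ be the orthogonal projection onto $H_k=\overline{\operatorname{span}}\{e_{k,i}:i\ge0\}$. Define a functional $m$ and a linear operator $D$ by
$$m(s)=\sum_{k,i}2^i|s_{k,i}|\in[0,\infty],\qquad De_{k,i}=\tfrac12e_{k,i+1}.$$
Then $|s|\le m(s)$, $m(Ds)=m(s)$ and $|Ds|=|s|/2$. On $\mathbb R\times H$ put
$$g(t,s)=\min_{a\in H}\Big(\max\{|t|,m(a)\}^2+|s-a|^2\Big),\qquad N(t,s)^2=\frac{t^2+g(t,s)}2.\tag{3.4}$$
The minimum is attained by weak lower semicontinuity.

For $\nu\in[0,1]$ let
$$u_{k,\nu}=\sum_{i\ge0}\frac{\nu}{(1+\nu)^{i+1}}\,2^{-i}e_{k,i}.$$
This vector depends continuously on $\nu$, and
$$Du_{k,\nu}=(1+\nu)u_{k,\nu}-\nu e_{k,0},\qquad m(u_{k,\nu})=1\quad(\nu>0).\tag{3.5}$$
Using McShane's extension formula, define
$$\phi(x)=\sup_{k\ge1,\ \nu\in[0,1]}\Big(\nu-N\big(x-\nu(1,u_{k,\nu})\big)\Big)_+,\qquad W_0(t,s)=\Big(\tfrac34t+\tfrac14\phi(t,s),\ Ds\Big).$$

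**Lemma 3.6.**

- *(i) $N$ is an equivalent 2-uniformly smooth norm on $\mathbb R\times H$. Moreover $N(t,s)\ge|t|$, with equality exactly when $m(s)\le|t|$.*
- *(ii) $W_0$ is nonexpansive for $N$.*
- *(iii) $F(W_0)=\{0\}$, and $W_0(\nu(1,u_{k,\nu}))=\nu(1,Du_{k,\nu})$.*

*Proof.* (i) The function $g$ is a partial minimum of a jointly convex function, so it is convex. It is even and homogeneous of degree two, and
$$\max\{t^2,|s|^2/2\}\le g(t,s)\le t^2+|s|^2.$$
Thus $N$ is an equivalent norm. The equality $g(t,s)=t^2$ holds exactly when the minimizer is $a=s$ and $m(s)\le|t|$.

Let $x=(t,s)$ and $y=(\tau,\sigma)$. Let $a$ be a minimizer at $x$, and put $r=\max\{|t|,m(a)\}$. We claim that
$$g(x+y)+g(x-y)\le2g(x)+8(\tau^2+|\sigma|^2).\tag{3.6}$$
If $|t|\le|\tau|$, use the same $a$ at $x\pm y$ and note that $\max\{|t\pm\tau|,m(a)\}^2\le r^2+4\tau^2$.

If $|t|>|\tau|$, we may assume $t>0$. Use $a_\pm=(1\pm\tau/r)a$, for which $\max\{|t\pm\tau|,m(a_\pm)\}\le r\pm\tau$. The left side of (3.6) is then at most $2g(x)+2\tau^2+2|\sigma-\tau a/r|^2$, and $|a|\le r$. This proves (3.6), and hence (i).

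(ii) Let $x-x'=(\tau,\sigma)$. Let $a$ be a minimizer at this point, and put $r=\max\{|\tau|,m(a)\}$ and $b=\sigma-a$. If $r>|\tau|$, replace $a$ by $\lambda a$ in (3.4) and differentiate at $\lambda=1$. This gives $r^2=\langle a,b\rangle\le r|b|$. So in all cases $r^2\le\tau^2+|b|^2$, and
$$N(x-x')^2=\tfrac12(\tau^2+r^2+|b|^2)\le\tau^2+|b|^2.$$

Write $W_0x-W_0x'=(\tau',D\sigma)$. As $\phi$ is 1-Lipschitzian for $N$,
$$\tau'^2\le\tfrac34\tau^2+\tfrac14N(x-x')^2\le\tau^2+\tfrac14|b|^2.$$
Using $Da$ as a competitor in (3.4), we obtain
$$2N(\tau',D\sigma)^2\le\big(\tau^2+\tfrac14|b|^2\big)+\big(r^2+\tfrac14|b|^2\big)+\tfrac14|b|^2\le2N(x-x')^2.$$

(iii) By (i), $0\le\phi(t,s)\le t_+$. Hence $\phi(\nu(1,u_{k,\nu}))=\nu$, which gives the stated formula and $W_00=0$.

A fixed point $(t,s)$ has $s=0$ and $t=\phi(t,0)\ge0$. Suppose that $t>0$. The expression defining $\phi(t,0)$ is independent of $k$ and continuous in $\nu$, so its supremum is attained. Thus, for some $\nu$,
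$$N(\nu-t,\ \nu u_{1,\nu})=\nu-t.$$
Then $\nu\ge t>0$, and (i) and (3.5) give $\nu=m(\nu u_{1,\nu})\le\nu-t$. This is impossible. ∎

**Theorem 3.7.** *There exist a Banach space $E$, a nonzero $e^*\in E^*$ and a nonexpansive $Q:E\to E$ with the following properties.*

- *(i) $E$ is isomorphic to $\ell_2$, 2-uniformly smooth and locally uniformly convex, and it satisfies Opial's condition.*
- *(ii) $Q$ is the resolvent of a Lipschitzian $m$-accretive operator, and $F(Q)=\{0\}$.*
- *(iii) Let $\{\alpha_n\}$ satisfy (C2), and let $\eta_n\ge0$ with $\sum\eta_n=\infty$. Then there are linear operators $S_n$ of rank at most two, with*
$$\|S_n\|\le1,\qquad\|S_{n+1}-S_n\|\le\eta_n,$$
*for which (1.4) does not converge weakly to $0$, the only point of $\Omega$. This holds for every $x_1$, every $\mu\in(0,1)$, every $\{\beta_n\}$ satisfying (C1), and all admissible $A,\gamma,f$ with $e^*(f(0))>0$.*

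*Proof.* *Step 1: the space.* Let $\varepsilon_k=2^{-k}$ and $E=\mathbb R\times H\times\ell_2$. Write $e_k$ for the unit vectors of $\ell_2$ and $|\cdot|$ for its norm. For $x=(t,s,w)$ put $e^*(x)=t$ and
$$\|x\|^2=N(t,s)^2+\sum_{k\ge1}\Big(N(w_k,P_ks)^2+\varepsilon_k|P_ks|^2\Big).\tag{3.7}$$
The bounds on $g$ show that $\|x\|^2$ is comparable to $t^2+|s|^2+|w|^2$. Applying (3.6) to each term gives (1.1).

The $k$th summand is the square of a uniformly convex norm on $\mathbb R\times H_k$, since it is a convex function plus $w_k^2/2+\varepsilon_k|P_ks|^2$. An $\ell_2$-sum of locally uniformly convex spaces is locally uniformly convex (Lovaglia [16]). So $\|x\|^2$ is the convex function $g(t,s)/2$ plus the square of an equivalent locally uniformly convex norm. Hence $E$ is locally uniformly convex.

The norm is invariant under sign changes of the coordinates. Therefore $\|h_n+x\|-\|h_n-x\|\to0$ whenever $h_n\rightharpoonup0$, as one sees by approximating $x$ by finitely supported vectors. Put
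$$B(x)=\tfrac12t^2+\tfrac12|w|^2+\sum_k\varepsilon_k|P_ks|^2.$$
This quadratic form is positive definite, and $\|\cdot\|^2-B$ is convex. Thus $\|h_n+x\|^2+\|h_n-x\|^2\ge2\|h_n\|^2+2B(x)$, and Opial's condition follows.

*Step 2: the mapping $Q$.* Define
$$W(t,s,w)=\Big(W_0(t,s),\ \big((1-\varepsilon_k)w_k\big)_k\Big).$$
Lemma 3.6(ii) controls the first term of (3.7). On $(s,w)$ the mapping is linear, and $D$ commutes with $P_k$. Using the competitor $Da$ in (3.4) gives
$$N((1-\varepsilon_k)w_k,DP_ks)\le N(w_k,P_ks).$$
Hence $W$ is nonexpansive. By Lemma 3.6(iii), $F(W)=\{0\}$. The operator $I-W$ is Lipschitzian and $m$-accretive, and its resolvent $Q=(2I-W)^{-1}$ satisfies (ii).

*Step 3: almost fixed points.* By Lemma 3.6(i),
$$\|(1,s,e_k)\|^2=2+\varepsilon_k|s|^2\qquad\text{if }s\in H_k\text{ and }m(s)\le1.\tag{3.8}$$
Put $\psi_k(t,s,w)=t+w_k$. Since $\|x\|^2\ge t^2+w_k^2$, we have $\|\psi_k\|\le\sqrt2$. Together with (3.8), this gives $J(1,0,e_k)=\psi_k$. Define
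$$b_k=(1,e_{k,0},e_k),\qquad V_kx=\frac{\psi_k(x)}{\sqrt2\,\|b_k\|}\,b_k.$$
Then $\|V_k\|\le1$.

Fix $\mu\in(0,1)$ and put
$$y_k=\mu(1,u_{k,\mu},e_k),\qquad z_k=\mu^2b_k+(1-\mu)y_k.$$
By Lemma 3.6(iii) and (3.5),
$$2y_k-Wy_k=z_k+\mu\varepsilon_k(0,0,e_k).$$
Since $Q$ is nonexpansive, $\|Qz_k-y_k\|\le\varepsilon_k$. Also $\psi_k(z_k)=2\mu$, so
$$\|V_kz_k-\mu b_k\|=\mu\big(\sqrt{2+\varepsilon_k}-\sqrt2\big)\le\varepsilon_k.$$
Combining the two estimates,
$$\|\mu V_kz_k+(1-\mu)Qz_k-z_k\|\le\varepsilon_k.\tag{3.9}$$

By (3.8), $\|z_k\|^2\le\mu^2(2+\varepsilon_k)$. Inequality (2.1), with $x=\mu(1,0,e_k)$ and $y=z_k$, now gives $\|Jz_k-\mu\psi_k\|^2\le2K^2\varepsilon_k$. Consequently
$$\langle f(0),Jz_k\rangle\to\mu\,e^*(f(0))>0.\tag{3.10}$$

*Step 4: the sequence $\{S_n\}$.* Choose integers $1=p_1<q_1<p_2<q_2<\cdots$ with
$$\sum_{p_j\le n<q_j}\alpha_n\ge1,\qquad\sum_{q_j\le n<p_{j+1}}\eta_n\ge2.$$
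For $p_j\le n\le q_j$ put $S_n=V_{q_j}$. For $q_j\le n\le p_{j+1}$ put
$$S_n=(1-\lambda_n)V_{q_j}+\lambda_nV_{q_{j+1}},\qquad\lambda_n=\min\Big\{1,\ \tfrac12\sum_{q_j\le i<n}\eta_i\Big\}.$$
These operators have the required rank, norm and variation. By (3.9),
$$\sum_{p_j\le n<q_j}\|G_nz_{q_j}-z_{q_j}\|\le q_j2^{-q_j}\to0.$$
Lemma 3.5 and (3.10) show that $\{x_n\}$ does not converge strongly to $0$.

*Step 5: weak convergence.* Suppose that $x_n=(t^{(n)},s^{(n)},w^{(n)})\rightharpoonup0$. Then $t^{(n)}\to0$.

The last two components of $Q(t,s,w)$ are $(2I-D)^{-1}s$ and $(w_k/(1+\varepsilon_k))_k$. Their norms are at most $|s|$ and $|w|$, respectively. Each of the last two components of $S_n(t,s,w)$ has norm at most $(|t|+|w|)/2$. By (3.1),
$$|w^{(n+1)}|\le\big(1-\tfrac12\mu(1-\beta_n)\big)|w^{(n)}|+o(1),$$
so $w^{(n)}\to0$ by (C1). It follows that
$$|s^{(n+1)}|\le\big(1-\mu(1-\beta_n)\big)|s^{(n)}|+o(1),$$
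so $s^{(n)}\to0$ as well. Thus $x_n\to0$ strongly, contradicting Step 4. ∎

A single chain shows that strict convexity is needed even when the other two hypotheses hold.

**Example 3.8.** Let $E=\mathbb R\times H_1$ with the norm $N$, and let $e^*(t,s)=t$.

This space satisfies (WC). Indeed, let $h_n=(\tau_n,\sigma_n)\rightharpoonup0$, so that $\tau_n\to0$. The minimizers in (3.4) at $x=(t,s)$ and at $x+h_n$ lie in a fixed set $\{a\in H_1:m(a)\le r\}$, which is norm compact. Uniformly on this set,
$$|s+\sigma_n-a|^2=|s-a|^2+|\sigma_n|^2+o(1).$$
Hence $g(x+h_n)=g(x)+|\sigma_n|^2+o(1)$, which gives (2.4).

Take $Q=(2I-W_0)^{-1}$ and the constant sequence $S_n(t,s)=t(1,e_{1,0})$. These mappings are nonexpansive, (AKTT) and (1.6) hold, and $\Omega=\{0\}$. Put $y=\mu(1,u_{1,\mu})$ and
$$z=2y-W_0y=\mu^2(1,e_{1,0})+(1-\mu)y.$$
Then $Qz=y$ and $G_nz=z$. Moreover $N(z)=e^*(z)=\mu$, so $Jz=\mu e^*$. By Lemma 3.5, $x_n\not\to0$ whenever $e^*(f(0))>0$.

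**Corollary 3.9.** *Consider (1.4) in 2-uniformly smooth spaces, for nonexpansive $Q$ and $S_n$ satisfying (1.6). A subset of the hypotheses (SC), (WC), (AKTT) guarantees strong convergence to a solution of (1.5) for all such data if and only if it contains (SC) and at least one of the other two.*

*Proof.* Under (1.6), (AKTT) implies (RC). Sufficiency is therefore Theorem 3.3. Necessity follows from Theorem 3.7 and Example 3.8. ∎

**Remark 3.10.** The results relate to [1] as follows.

(a) Both counterexamples come from the system (1.2). Take $M_2=0$ and $M_1=(I-W)/\rho_1$, with $W_0$ in place of $W$ in Example 3.8. Then (1.3) is our $Q$ for the inverse-strongly accretive choice $\Psi_1=\Psi_2=0$ and any step sizes. It is also our $Q$ for the Lipschitzian relaxed cocoercive choice $\Psi_1=\Psi_2=I$ with $\rho_1=\rho_2=2$.

(b) No counterexample exists within the step-size range of Theorem KW. There, inequality (3.3) of [1] shows that $Q$ has a Lipschitz constant $q<1$. For $\tilde x\in\Omega$, (3.1) gives
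$$\|x_{n+1}-\tilde x\|\le\big(1-(1-\beta_n)(1-\mu)(1-q)\big)\|x_n-\tilde x\|+O(\alpha_n).$$
Thus $x_n\to\tilde x$ without (SC), (WC) or (AKTT).

(c) Condition (RC) holds whenever $S_n\to S$ pointwise and $F(S)=\bigcap_nF(S_n)$. Hence Theorem 3.3(c) extends Theorem KW to every nonexpansive $Q$, without (WC) and without (1.6). It also admits sequences $\{S_n\}$ that neither converge nor vary slowly.

(d) Theorem 3.7 does not cover the special families of Corollary 3.4, in which every $T_k$ keeps a positive weight. We do not know whether (SC) alone suffices for those.
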